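\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathbb A}
\newcommand{\I}{\mathbb I}
\newcommand{\Lh}{\mathbb L_h}
\newcommand{\rat}{\mathcal R_k}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\Eak}{E_{\alpha,k}}
\newcommand{\rb}{\tilde r_{\alpha,k}}
\newcommand{\br}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Maximum norm error of rational approximation methods]
{Sharp maximum norm estimates for rational approximation methods
for spectral fractional elliptic equations}
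\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Harizanov, Lazarov, Marinov, Margenov and Pasciak solve the discrete fractional
diffusion problem $\A^\alpha u=f$, $0<\alpha<1$, by means of the best uniform
rational approximation (BURA) of $t^\alpha$ on $[0,1]$ of degree $k$. On every
mesh the Euclidean error is controlled by the scalar error
$\Eak\asymp e^{-2\pi\sqrt{\alpha k}}$. We determine how much of this estimate
survives in the maximum norm. In $d$ dimensions the error is at most
$Ck^{(d+2)/4}\Eak\|f\|_\infty$, independently of the mesh size. This holds for
bounded, uniformly positive diffusion coefficients, for finite differences and
for lumped mass linear elements on quasi-uniform nonobtuse meshes. The main
result is a matching lower bound. For the standard difference Laplacian on the
cube, on sufficiently fine meshes, the factor $k^{(d+2)/4}$ does occur.
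Moreover, no real rational function of degree $k$, with real or complex poles,
improves on it by more than a constant, provided that it is chosen, like BURA,
from a lower bound of the spectrum alone. For the five-point scheme the loss is
thus a factor of exact order $k$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The fractional elliptic problem}
Let $\Omega\subset\R^d$, $d\ge1$, be a bounded domain, and let
\[
 \mathcal Av=-\nabla\cdot(a(x)\nabla v),\qquad 0<a_0\le a(x)\le a_1,
\]
with homogeneous Dirichlet conditions. For $0<\alpha<1$ the power
$\mathcal A^\alpha$ is defined by the spectral theorem, and we are interested in
the equation $\mathcal A^\alpha u=f$. By the maximum principle, its solution
operator preserves positivity and is bounded on $L^\infty(\Omega)$. It is
therefore natural to ask for numerical methods that are accurate at every point
for all bounded data.

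Harizanov, Lazarov, Marinov, Margenov and Pasciak \cite{HLMMP} proposed a method
that preserves positivity and has a mesh-independent error bound in the
Euclidean norm. Their tables also list errors in the maximum norm, for which no
estimate is given. Here we find the worst-case size of that error and show that
no other choice of the rational approximation reduces its order.

\subsection{Two semi-discrete schemes}\label{ss:schemes}
Both schemes have the form $\A^\alpha u=f$, where $\A$ acts on functions defined
on a finite set of nodes $\Omega_h\subset\Omega$, and $0<h\le1$.

\smallskip
\paragraph{\it\underline{Finite differences}}
Here $\Omega_h=\Omega\cap h\Z^d$, grid functions vanish outside $\Omega_h$, and
\[
 (\A v)(x)=h^{-2}\sum_{y\in h\Z^d,\ |y-x|=h}a_{xy}\big(v(x)-v(y)\big),
 \qquad a_0\le a_{xy}=a_{yx}\le a_1 .
\]
We put $\mu_x=1$. For $\Omega=(0,1)^d$, $1/h\in\{2,3,\dots\}$ and $a_{xy}=1$ the
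matrix is denoted by $\Lh$. When $d=2$, this is the five-point matrix used in
the experiments of \cite{HLMMP}.

\smallskip
\paragraph{\it\underline{Lumped mass finite elements}}
Here $\Omega$ is a polytope with a shape-regular, quasi-uniform partition into
nonobtuse simplices of maximal diameter $h$, and $\Omega_h$ is the set of
interior vertices. Then $\A=\mathbb M_h^{-1}\mathbb S$, where $\mathbb S$ is the
stiffness matrix and $\mathbb M_h$ the lumped mass matrix for linear elements.
We put $\mu_x=h^{-d}(\mathbb M_h)_{xx}$.

\smallskip
In both cases $\mu_x\asymp1$, and $\A$ is self-adjoint for the inner product
$(v,w)=\sum_x\mu_xv(x)w(x)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ carry the
weights $\mu_x$, and $\|\cdot\|_\infty$ is the maximum norm. The same symbols
denote the induced matrix norms.

Following \cite{HLMMP}, we divide the matrix by its smallest eigenvalue
$\lambda_1$, or by a lower bound for it. This only rescales the coefficient, so
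{\it we assume throughout that the spectrum of $\A$ lies in $[1,\infty)$}.
Constants $c,C>0$, including those implicit in $\asymp$, may depend on
$\alpha,d,a_0,a_1$, the diameter of $\Omega$ and the mesh regularity. They never
depend on $h$, on $k$ or on the rational function.

\subsection{Fully discrete schemes based on rational approximation}
Let $\rat$ be the set of quotients of real polynomials of degree at most $k$.
Each $r\in\rat$ gives an approximation $r(\A)f$ of $\A^{-\alpha}f$ at the cost of
at most $k$ shifted solves. We write
\[
 \eps(\lambda)=\lambda^{-\alpha}-r(\lambda),\qquad
 \Delta(r)=\sup_{\lambda\ge1}|\eps(\lambda)|,\qquad
 \Eak=\min_{r\in\rat}\Delta(r).
\]
The minimizer is $\rb(\lambda)=r_{\alpha,k}(1/\lambda)$, where $r_{\alpha,k}$ is
the best uniform rational approximation (BURA) of $t^\alpha$ on $[0,1]$. The
corresponding method is called P-BURA in \cite{HLMMP}. We use two facts about
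it. By Stahl's theorem \cite{Stahl},
\begin{equation}\label{stahl}
 \lim_{k\to\infty}e^{2\pi\sqrt{\alpha k}}\Eak=4^{1+\alpha}\sin\pi\alpha .
\end{equation}
By \cite[Proposition 2.1]{HLMMP},
\begin{equation}\label{partial}
 \rb(\lambda)=c_0+\sum_{i=1}^k\frac{c_i}{\lambda+s_i},\qquad c_i>0,\quad s_i>0 .
\end{equation}
The spectral theorem gives the basic estimate of \cite{HLMMP},
\begin{equation}\label{l2}
 \|\A^{-\alpha}-\rb(\A)\|_2\le\Eak .
\end{equation}
In the maximum norm the oscillation of $\eps$ matters as well as its size, and
an accurate rational approximation has a rapidly oscillating error.

\smallskip
\paragraph{\it Earlier work}
The results and ideas closest to ours fall into four groups.

(1) Many solvers for fractional diffusion, among them the quadratures of Bonito
and Pasciak \cite{BP} and rational Krylov methods, are rational approximation
methods; see \cite{Hof,DH} and the survey \cite{HLM}. Their algebraic error is
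estimated in Hilbert space norms, as in \eqref{l2}. Positivity is studied in
\cite{HM,HLMMP}, and a recent analysis of mass lumping is given in \cite{ABS}.

(2) Lower bounds for scalar rational approximation by logarithmic means of
Blaschke products go back to Newman \cite{New}. Exact orders for $t^\alpha$ in
integral norms were obtained by Vyacheslavov \cite{Vya} and Andersson
\cite{And}. Lemma~\ref{l:scales} below is a version of this classical argument.
Those results measure the scalar function $\eps$, whereas we have to measure the
kernel of $\eps(\A)$.

(3) Kernels of functions of an elliptic operator can be estimated by combining
$L^2$ bounds with finite propagation speed \cite{CGT}. The counterpart for sparse
matrices is polynomial approximation \cite{DMS}. Sikora and Wright \cite{SW} used
this technique to obtain the sharp weak type $(1,1)$ growth $|s|^{d/2}$ of the
imaginary powers $\mathcal A^{is}$. Our upper bound follows the same pattern.

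(4) Van der Corput's lemma is the standard tool for showing that an
$\ell_2$-stable difference scheme grows in the maximum norm \cite{BTW}. There the
phase is given by the scheme. Here it depends on the unknown poles of $r$.

We are not aware of an earlier determination of the order of the maximum norm
error of BURA, or of a lower bound for general $r$ that exceeds the scalar one.

\subsection{Organization of the paper and contributions}
In Section~\ref{s:upper} we prove, for both schemes, that
\begin{equation}\label{main-upper}
 \|\A^{-\alpha}-\rb(\A)\|_\infty\le
 C\,k^{d/4}\min\{\sqrt k,\ \log(2/h)\}\,\Eak .
\end{equation}
In Section~\ref{s:data} we take any $r\in\rat$ whose scalar error is within a
fixed power of $k$ of $\Eak$. From its poles we build a bounded right-hand side
for which the errors at about $\sqrt k$ different length scales add up at one
point. In Section~\ref{s:lower} we transfer this example to the grid. For
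constant multiples $\A$ of $\Lh$, large $k$ and $h^{2\alpha}\le\Eak$ we obtain
\[
 \|\A^{-\alpha}-r(\A)\|_\infty\ge c\,k^{(d+2)/4}\Eak
\]
(Theorem~\ref{t:lower}). In the worst case over a family of such matrices, the
restriction on the scalar error can be dropped (Corollary~\ref{c:minimax}).

Thus (1) the method of \cite{HLMMP} is robust with respect to $h$ in the maximum
norm; (2) the estimate \eqref{l2} fails in this norm by a factor of exact order
$k^{(d+2)/4}$; and (3) BURA is nevertheless optimal, up to a constant, among
rational functions chosen from a lower spectral bound alone.

\section{Upper estimates of the error}\label{s:upper}

\subsection{Properties of the matrices}
For both schemes $\A_{xy}=0$ if $|x-y|>h$, and a ball of radius $nh$, $n\ge1$,
contains at most $Cn^d$ nodes. The spectrum of $\A$ lies in $[1,1+b^2]$, where
$b=C_0/h$ for a suitable constant $C_0$. We also need the following standard
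bounds.

\begin{lemma}\label{l:heat}
For $\tau>0$,
\[
 \|e^{-\tau\A}v\|_1\le\|v\|_1,\qquad
 \|e^{-\tau\A}v\|_2+\|(\I+\tau\A)^{-d}v\|_2\le C(h^2/\tau)^{d/4}\|v\|_1 .
\]
\end{lemma}

\begin{proof}
The off-diagonal entries of $\A$ are nonpositive and its row sums are
nonnegative. Hence $e^{-\tau\A}$ is a contraction in $\|\cdot\|_\infty$ and, by
duality, in $\|\cdot\|_1$. Next we use Nash's argument \cite{Nash}. His inequality
$\|v\|_{L^2}^{2+4/d}\le C\|\nabla v\|_{L^2}^2\|v\|_{L^1}^{4/d}$, applied to the
piecewise multilinear or linear interpolant, gives
\[
 \|v\|_2^{2+4/d}\le Ch^2(\A v,v)\|v\|_1^{4/d}.
\]
If $\|v\|_1=1$, then $y(\tau)=\|e^{-\tau\A}v\|_2^2$ satisfies
$y'\le-ch^{-2}y^{1+2/d}$, so $y(\tau)\le C(h^2/\tau)^{d/2}$. The last bound
follows from
$(\I+\tau\A)^{-d}=\frac1{(d-1)!}\int_0^\infty s^{d-1}e^{-s}e^{-s\tau\A}\,ds$.
\end{proof}

\subsection{Properties of the error function}
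In this section $r$ need not be rational. We assume that
\begin{equation}\label{cm}
 r(\lambda)=\int_{[0,\infty)}e^{-\tau\lambda}\,d\gamma(\tau)\quad(\lambda\ge1),
 \qquad \gamma\ge0,\qquad 0<\Delta:=\Delta(r)\le\tfrac12,
\end{equation}
and put $\ell=1+\log(1/\Delta)$. By \eqref{partial}, BURA has this form. The
function $\lambda^{-\alpha}$ is also the Laplace transform of a positive measure.

\begin{lemma}\label{l:poly}
Assume \eqref{cm}. For each integer $n\ge1$ there is a polynomial $p_n$ of degree
at most $n$ such that, with $\tau_n=(n/(\ell b))^2$,
\[
 |\eps(\lambda)-p_n(\lambda)|\le C\Delta\,\big(1+\tau_n(\lambda-1)\big)^{-d},
 \qquad 1\le\lambda\le1+b^2 .
\]
\end{lemma}

\begin{proof}
Let $m(\xi)=\eps(1+\xi^2)$. In the sector $|\arg\xi|\le\pi/4$ we have
$\Re(1+\xi^2)\ge1$. So $m$ is continuous there, analytic in the interior, and
bounded by $1+r(1)\le3$. On the real axis $|m|\le\Delta$. The two-constants
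theorem gives $|m(\xi)|\le3\Delta^{1-4|\arg\xi|/\pi}$, and therefore
$|m(\xi)|\le3e\Delta$ for $|\arg\xi|\le\pi/(4\ell)$.

The function $F(\theta)=m(b\sin(\theta/2))$ is even and $2\pi$-periodic. For
$0<\theta\le3\pi/2$, the disc with center $\theta$ and radius $c\theta/\ell$ is
mapped by $b\sin(\cdot/2)$ into the smaller sector. By Cauchy's estimates,
\begin{equation}\label{der}
 |F^{(j)}(\theta)|\le C_j\Delta(\ell/\theta)^j,\qquad 0<\theta\le3\pi/2 .
\end{equation}
Choose a real even Schwartz function $\varphi$ whose Fourier transform is
supported in $[-1,1]$ and equals $1$ near $0$. Then
$F_n(\theta)=\int_\R F(\theta-s/n)\varphi(s)\,ds$ is an even trigonometric
polynomial of degree at most $n$. Hence $F_n(\theta)=p_n(\lambda)$, where
$\lambda=1+b^2\sin^2(\theta/2)$ and $\deg p_n\le n$. Clearly
$|F-F_n|\le C\Delta$.

Fix $\theta\in(0,\pi]$, and let $T$ be the Taylor polynomial of degree $2d-1$ of
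$s\mapsto F(\theta-s/n)$ at $s=0$. Then
\[
 |F(\theta-s/n)-T(s)|\le C\Delta\Big(\frac{\ell|s|}{n\theta}\Big)^{2d},
 \qquad s\in\R .
\]
For $|s|\le n\theta/2$ this follows from Taylor's formula and \eqref{der}. For
larger $|s|$ the fraction is at least $1/2$, and each term on the left satisfies
the bound separately. Since $\int T\varphi=F(\theta)$, we conclude that
$|F(\theta)-F_n(\theta)|\le C\Delta(1+n\theta/\ell)^{-2d}$. It remains to note
that $\theta^2\ge(\lambda-1)/b^2$.
\end{proof}

\subsection{The estimate in the maximum norm}

\begin{theorem}\label{t:upper}
Let $\A$ be given by either scheme of Subsection~\ref{ss:schemes}, and let $r$
satisfy \eqref{cm}. Then
\[
 \|\A^{-\alpha}-r(\A)\|_\infty\le C\Delta\,\ell^{d/2}\min\{\ell,\log(2/h)\}.
\]
In particular, \eqref{main-upper} holds for all $k\ge1$.
\end{theorem}

\begin{proof}
By duality it suffices to bound $\|v\|_1$ for $v=\eps(\A)\delta_y$, where
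$\delta_y$ is supported at one node $y$ and $\|\delta_y\|_1=1$.

We first consider an annulus $nh<|x-y|\le2nh$, with $n\ge1$ an integer and
$nh\le\operatorname{diam}\Omega$. The vector $p_n(\A)\delta_y$ vanishes there.
Since $\tau_n\le C$, we have $1+\tau_n\lambda\le C(1+\tau_n(\lambda-1))$ for
$\lambda\ge1$. The spectral theorem and Lemmas~\ref{l:heat} and \ref{l:poly} give
\[
 \|(\eps-p_n)(\A)\delta_y\|_2\le C\Delta\|(\I+\tau_n\A)^{-d}\delta_y\|_2
 \le C\Delta(\ell/n)^{d/2}.
\]
The annulus contains at most $Cn^d$ nodes, so by the Schwarz inequality
\begin{equation}\label{annulus}
 \sum_{nh<|x-y|\le2nh}\mu_x|v(x)|\le C\Delta\,\ell^{d/2}.
\end{equation}

Next put $\tau_*=\Delta^{1/\alpha}$, $\rho_*=\tau_*^{1/2}\Delta^{2/d}$ and
$n_*=\lceil\rho_*/h\rceil$. We claim that the ball $|x-y|\le n_*h$ contributes at
most $C\Delta$ to $\|v\|_1$. If $n_*=1$, this follows from $\|v\|_2\le C\Delta$.
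Otherwise the ball has at most $C(\rho_*/h)^d$ nodes, and we treat the functions
$\Phi=\lambda^{-\alpha}$ and $\Phi=r$ separately. Write
$\Phi(\A)\delta_y=\int e^{-\tau\A}\delta_y\,d\gamma_\Phi(\tau)$ with
$\gamma_\Phi\ge0$. The part $\tau\le\tau_*$ has $\|\cdot\|_1$-norm at most
\[
 \gamma_\Phi([0,\tau_*])\le e\,\Phi(1/\tau_*)\le2e\Delta .
\]
For $\tau>\tau_*$ we have
$\|e^{-\tau\A}\delta_y\|_2\le Ce^{-(\tau-\tau_*)}(h^2/\tau_*)^{d/4}$. Thus the
remaining part has $\|\cdot\|_2$-norm at most $C\Phi(1)(h^2/\tau_*)^{d/4}$. Its
contribution in the ball is at most $C(\rho_*^2/\tau_*)^{d/4}=C\Delta$, which
proves the claim.

Since $n_*h\ge\max\{h,\rho_*\}$, the other nodes are covered by at most
$C\min\{\ell,\log(2/h)\}$ annuli with $n=2^jn_*$. Summing \eqref{annulus} proves
the estimate. For BURA, $\Eak\le1/2$, and $\ell\asymp\sqrt k$ by \eqref{stahl}.
\end{proof}

\section{Construction of an unfavorable right-hand side}\label{s:data}

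Fix $M\ge0$. In this section $r$ is any element of $\rat$ with
\begin{equation}\label{near}
 \Delta:=\Delta(r)\le k^ME,\qquad E:=\Eak .
\end{equation}
Constants may now depend on $M$ as well, and $k$ is assumed to exceed such a
constant. We put
\[
 U=\big\lceil\pi\sqrt{k/\alpha}\,\big\rceil,\qquad K=\frac{2M+4}{\alpha},\qquad
 \cU=\{u\in\Z:\ K\log k\le u\le U-K\log k\}.
\]
Then $\pi^2k\le\alpha U^2$, and $E\asymp e^{-2\alpha U}$ by \eqref{stahl}. The
integer $u$ will label frequencies of size $e^u$. For $s>0$ we write
$\br s=\min\{s,1/s\}$, and we set $\br0=0$.

\subsection{The poles and the error on each scale}
As before, let $m(\xi)=\eps(1+\xi^2)$. By \eqref{near}, $r$ has no poles in
$[1,\infty]$. Let $w_j$ be the poles of $r(1+\xi^2)$ in the upper half-plane,
listed with multiplicity. There are at most $k$ of them, and the list is invariant
under $w\mapsto-\bar w$. We call $w_j$ {\it steep} if
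$|\Re w_j|\le\frac12\Im w_j$ and {\it flat} otherwise. Real poles of $r$ give
steep $w_j$. Let $J$ be the number of flat poles. In the closed upper half-plane
define
\[
 B(\xi)=\prod_j\frac{\xi-w_j}{\xi-\bar w_j},\qquad
 \Theta(\xi)=\exp\big(-(\log(\xi/i))^2\big),\qquad\Theta(0)=0,
\]
with the principal branch of the logarithm. Both functions take conjugate values
at $\xi$ and $-\bar\xi$, so they are real on the imaginary axis. For every $N$,
\begin{equation}\label{theta}
 |\Theta(\xi)|+|\xi\Theta'(\xi)|\le C_N\br{|\xi|}^N .
\end{equation}
For integers $u\ge0$ let
\[
 I_u=\int_\R m(e^us)B(e^us)^2\Theta(s)\,ds,\qquad
 G_u=-\int_u^{u+1}\log|B(ie^v)|\,dv\ \ge0 .
\]
To count the poles near the scale $e^u$ we use
\[
 n_p(u)=\sum_j\br{e^{-u}|w_j|}^p,\qquad
 n^\flat(u)=\sum_{w_j\ \mathrm{flat}}\br{e^{-u}|w_j|}.
\]

\begin{lemma}\label{l:scales}
The numbers $I_u$ are positive, and
\begin{equation}\label{Iu}
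 c\,e^{-2\alpha u-2G_u}\le I_u\le C\Delta .
\end{equation}
Moreover,
\begin{equation}\label{Gu}
 G_u\le Cn_1(u),\qquad \sum_{u\ge0}G_u\le\frac{\pi^2k}{2}-J .
\end{equation}
\end{lemma}

\begin{proof}
The upper bound for $|I_u|$ holds because $|B|=1$ on $\R$. The function
$r(1+\xi^2)B(\xi)^2$ is bounded and analytic in the upper half-plane. By Cauchy's
theorem and \eqref{theta}, it contributes nothing to $I_u$. For the term
$(1+\xi^2)^{-\alpha}$ we wrap the contour around the cut $i[1,\infty)$ and get
\[
 I_u=2e^{-u}\sin\pi\alpha\int_1^\infty(y^2-1)^{-\alpha}B(iy)^2
 e^{-(\log y-u)^2}\,dy .
\]
The integrand is nonnegative, so
$I_u\ge ce^{-2\alpha u}\int_u^{u+1}B(ie^v)^2dv$. Jensen's inequality now gives
\eqref{Iu}.

Let $\theta\in(0,\pi/2]$ be the angle between a pole $w$ and the real axis. For
$y=|w|e^v$,
\[
 -\log\Big|\frac{iy-w}{iy-\bar w}\Big|
 =\operatorname{artanh}\frac{\sin\theta}{\cosh v}.
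\]
This is at most $\operatorname{artanh}(1/\cosh v)$, which is locally integrable
and is $O(e^{-|v|})$ at infinity. The first bound in \eqref{Gu} follows. The
integral of the right-hand side over $v\in\R$ equals $\pi\theta$, because it
vanishes at $\theta=0$ and its derivative for $\theta<\pi/2$ is
\[
 \int_\R\frac{\cos\theta\,\cosh v}{\sinh^2v+\cos^2\theta}\,dv=\pi .
\]
For a flat pole, $\pi\theta\le\pi^2/2-\pi\arctan\frac12<\pi^2/2-1$. Summation
over the poles completes the proof.
\end{proof}

By \eqref{near} and \eqref{Iu}, $G_u\ge\alpha(U-u)-\frac M2\log k-C$. With
\eqref{Gu} and the choice of $K$ this gives
\begin{equation}\label{n1}
 n_1(u)\ge c\,(U-u),\qquad u\in\cU .
\end{equation}
A scale is convenient for our purposes if it carries about $U$ poles, few of
which are flat. We measure the departure from this situation by
\[
 Q_u=\frac U{n_1(u)}+\frac{n_{1/2}(u)}U+n^\flat(u),\qquad u\in\cU .
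\]
Since $n_{1/2}\ge n_1$, we have $Q_u\ge2$. The next lemma shows that we can afford
to lose any fixed power of $Q_u$ on each scale.

\begin{lemma}\label{l:mean}
For every $\beta>0$ there is $c_\beta>0$ such that
$\sum_{u\in\cU}Q_u^{-\beta}I_u\ge c_\beta\,UE$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:scales},
\[
 \sum_{u=0}^{U-1}\log\frac{I_u}E\ge2\alpha U^2-\alpha U^2-\pi^2k+2J-CU\ge2J-CU .
\]
This sum has $O(\log k)$ terms with $u\notin\cU$, and each of them is at most
$M\log k+C$. Since $\log^2k\le CU$,
\begin{equation}\label{logI}
 \sum_{u\in\cU}\log\frac{I_u}E\ge2J-CU .
\end{equation}
Summing geometric series gives $\sum_un_{1/2}(u)\le Ck\le CU^2$ and
$\sum_un^\flat(u)\le CJ$. By \eqref{n1} and the concavity of the logarithm,
\begin{align*}
 \sum_{u\in\cU}\log Q_u
 &\le\sum_{u=0}^{U-1}\Big[\log\Big(1+\frac{CU}{U-u}\Big)
   +\log\Big(1+\frac{n_{1/2}(u)}U\Big)+\log\big(1+n^\flat(u)\big)\Big]\\
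 &\le CU+U\log(1+CJ/U).
\end{align*}
The function $2t-\beta\log(1+Ct)$ is bounded below for $t\ge0$. Taking $t=J/U$, we
obtain $\sum_{u\in\cU}\log(Q_u^{-\beta}I_u/E)\ge-C_\beta U$. The set $\cU$ has at
least $U/2$ elements, so the lemma follows from the inequality between the
arithmetic and geometric means.
\end{proof}

\subsection{Radial test functions}
Let $j_d(s)$ be the mean of $e^{is\omega_1}$ over the unit vectors
$\omega\in\R^d$. It is even, entire and real on $\R$, and
$|j_d(s)|\le e^{|\Im s|}$. By the asymptotics of Bessel functions
\cite[Chapter VIII]{Stein}, and a smooth cutoff near $0$, for $s>0$ we can write
\begin{equation}\label{bessel}
 j_d(s)=e^{is}H_+(s)+e^{-is}H_-(s),\qquad
 |H_\pm(s)|+s|H_\pm'(s)|\le Cs^{-(d-1)/2}.
\end{equation}
We also use van der Corput's lemma \cite[Chapter VIII, \S1.2]{Stein}. Let $\psi$ be
real and smooth on a compact interval, with $\psi'$ monotone, and suppose that
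$|\psi^{(j)}|\ge\mu>0$ there for $j=1$ or for $j=2$. Then for every $C^1$ function
$W$, with an absolute constant,
\begin{equation}\label{vdc}
 \Big|\int e^{i\psi}W\Big|\le C\mu^{-1/j}\Big(\sup|W|+\int|W'|\Big).
\end{equation}

For $u\in\cU$ define the real function
\[
 g_u(x)=\int_\R j_d(e^u|x|s)B(e^us)^2\Theta(s)\,ds,\qquad x\in\R^d .
\]
The Fourier multiplier $m(|\xi|)$ maps $g_u$ to a function with the value $I_u$
at the origin. We show that $g_u$ is small, and that it is concentrated where
$|x|$ is of order $Ue^{-u}$. The reason for the smallness is that every steep pole
bends the phase of $B$ in the same direction.

\begin{lemma}\label{l:kernel}
There is $\beta>0$, depending only on $d$, such that
\[
 |g_u(x)|\le CQ_u^\beta\,U^{-d/2}\Big(\br{e^u|x|/U}^{1/2}+U^{-1}\Big),
 \qquad u\in\cU,\quad x\in\R^d .
\]
\end{lemma}

\begin{proof}
Write $Q=Q_u$, $n_p=n_p(u)$ and $v=e^u|x|$, and replace each $w_j$ by $e^{-u}w_j$.
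Then $g_u(x)=\int_\R j_d(vs)B(s)^2\Theta(s)\,ds$. If $2Q^{10}>U$, the trivial bound
$|g_u|\le C$ suffices, provided $\beta\ge5d+10$. So assume $2Q^{10}\le U$.

H\"older's inequality gives $n_1\le n_{1/2}^{4/5}n_3^{1/5}$. Since $n_1\ge U/Q$
and $n_{1/2}\le QU$, we get $n_3\ge U/Q^9$. The flat poles contribute at most $Q$
to $n_3$. Hence
\begin{equation}\label{steep}
 \frac U{2Q^9}\le\sum_{w_j\ \mathrm{steep}}\br{|w_j|}^3
 \le\sum_{w_j\ \mathrm{steep}}\br{|w_j|}\le QU .
\end{equation}

{\it The case $v\le U^{1-1/d}$.} Move the contour to the line $s=\sigma+iy$,
$\sigma\in\R$, with $y=U^{-1+1/d}\le1$. On this line $|j_d(vs)|\le e$. For a steep
pole $w$ we have $\Im w\ge|w|/2$ and $|s-\bar w|\le(2+|\sigma|)\max\{1,|w|\}$, so
\[
 1-\Big|\frac{s-w}{s-\bar w}\Big|^2=\frac{4y\Im w}{|s-\bar w|^2}
 \ge\frac{2y\br{|w|}}{(2+|\sigma|)^2}.
\]
The other factors of $B$ have modulus at most $1$. By \eqref{steep},
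\[
 |B(s)|^2\le\exp\Big(-\frac{U^{1/d}}{Q^9(2+|\sigma|)^2}\Big)
 \le N!\,Q^{9N}(2+|\sigma|)^{2N}U^{-N/d}.
\]
With $N=d^2+d$ and \eqref{theta} we obtain $|g_u(x)|\le CQ^{9N}U^{-d-1}$, which is
sufficient.

{\it The case $v>U^{1-1/d}$.} By symmetry it is enough to estimate the integral
over $s>0$. Write $B(s)^2=e^{i\phi(s)}B_\flat(s)^2$, where $B_\flat$ is the product
over the flat poles and
\[
 \phi'(s)=\sum_{w_j\ \mathrm{steep}}\frac{4\Im w_j}{|s-w_j|^2}.
\]
For $w=p+iq$ put $S=s^2+|w|^2$ and $D=S^2-4p^2s^2$. Averaging the terms for $w$
and $-\bar w$ gives
\[
 \phi'(s)=\sum_{w\ \mathrm{steep}}\frac{4qS}D,\qquad
 \phi''(s)=-\sum_{w\ \mathrm{steep}}\frac{8qs\,(S^2-4p^2|w|^2)}{D^2}.
\]
A steep pole has $p^2\le|w|^2/5$. Hence $\frac45S^2\le D\le S^2$ and
$S^2-4p^2|w|^2\ge\frac15S^2$, and so
\[
 \phi'(s)\asymp\sum_{w\ \mathrm{steep}}\frac{|w|}{s^2+|w|^2},\qquad
 -\phi''(s)\asymp\sum_{w\ \mathrm{steep}}\frac{s|w|}{(s^2+|w|^2)^2}.
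\]
Fix $l\in\Z$. On the interval $[2^l,2^{l+1}]$, \eqref{steep} now implies
\begin{equation}\label{phase}
 U/R\le\phi'\le RU,\qquad-\phi''\ge U/R,\qquad\text{where }R=CQ^98^{|l|}\ge1 .
\end{equation}

The flat poles are put into the amplitude. For any $w$ in the upper half-plane,
\[
 \int_{2^l}^{2^{l+1}}\frac{\Im w}{|s-w|^2}\,ds\le C\br{2^{-l}|w|}
 \le C2^{|l|}\br{|w|}.
\]
Indeed, the integral never exceeds $\pi$, and $|s-w|\ge\frac12\max\{s,|w|\}$ when
$|w|\notin[2^{l-1},2^{l+2}]$. Thus the variation of $B_\flat^2$ on the interval is
at most $C2^{|l|}Q$. By \eqref{theta} and \eqref{bessel}, the amplitudes
$W_\pm(s)=H_\pm(vs)B_\flat(s)^2\Theta(s)$ satisfy there, for every $N$,
\[
 \sup|W_\pm|+\int|W_\pm'|\le C_NQ\,2^{-N|l|}\,v^{-(d-1)/2}.
\]

We apply \eqref{vdc} with $\psi(s)=\phi(s)\pm vs$ and put $\rho=v/U$. If
$1/(2R)\le\rho\le2R$, we take $j=2$ and $\mu=U/R$. Then
\[
 v^{-(d-1)/2}\mu^{-1/2}=U^{-d/2}\rho^{-(d-1)/2}R^{1/2}
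 \le CR^dU^{-d/2}\br\rho^{1/2}.
\]
For all other $\rho$, \eqref{phase} gives $|\psi'|\ge\mu:=\max\{v,U\}/(2R)$, and we
take $j=1$. Then
\[
 v^{-(d-1)/2}\mu^{-1}=2R\,U^{-d/2}\,\frac{U^{-1/2}\rho^{-(d-1)/2}}{\max\{1,\rho\}}
 \le2R\,U^{-d/2}\br\rho^{1/2}.
\]
For $\rho<1$ we have used that $U^{-1/2}\le\rho^{d/2}$ in the present case. The
interval $[2^l,2^{l+1}]$ therefore contributes at most
$C_NQ2^{-N|l|}R^dU^{-d/2}\br\rho^{1/2}$. Summing over $l$ with $N=3d+1$ gives
$|g_u(x)|\le CQ^{9d+1}U^{-d/2}\br\rho^{1/2}$.
\end{proof}

\subsection{Summation over the scales}
Let $\beta$ be as in Lemma~\ref{l:kernel}, and define
\[
 g=U^{d/2}\sum_{u\in\cU}Q_u^{-\beta}g_u,\qquad
 \kappa(t)=2U^{d/2}\sum_{u\in\cU}Q_u^{-\beta}e^{-u}
 \Re\big[B(t)^2\Theta(e^{-u}t)\big].
\]
Then $g(x)=\int_0^\infty j_d(t|x|)\kappa(t)\,dt=\int e^{ix\cdot\xi}\,d\nu(\xi)$.
Here $\nu$ is the signed measure on $\R^d$ that spreads the mass $\kappa(t)\,dt$
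uniformly over the sphere $|\xi|=t$.

\begin{proposition}\label{p:data}
We have
\begin{equation}\label{gain}
 \sup_{\R^d}|g|\le C,\qquad\int m(|\xi|)\,d\nu(\xi)\ge c\,U^{d/2+1}E .
\end{equation}
Moreover, $|\kappa(t)|\le CU^{d/2}/t$ and $|\nu|(\R^d)\le CU^{d/2+1}$. For every
$N$, the mass of $|\nu|$ outside the shell
\begin{equation}\label{shell}
 k^{K-1}\le|\xi|\le k^{1-K}e^U
\end{equation}
is at most $C_Nk^{-N}$.
\end{proposition}

\begin{proof}
The first bound follows from Lemma~\ref{l:kernel}, since
$\sum_u\br{e^u|x|/U}^{1/2}\le C$ and $\cU$ has at most $U$ elements. The integral
in \eqref{gain} equals $U^{d/2}\sum_{u\in\cU}Q_u^{-\beta}I_u$, so
Lemma~\ref{l:mean} applies. The other statements follow from \eqref{theta} and
$Q_u\ge1$. For the last one, note that $\br{e^{-u}|\xi|}\le1/k$ for all $u\in\cU$
when $\xi$ lies outside the shell.
\end{proof}

\section{Lower estimates for the finite difference approximation}\label{s:lower}

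\subsection{The lower bound on a given mesh}

\begin{theorem}\label{t:lower}
Let $M\ge0$. There are $c>0$ and $k_0$, depending only on $\alpha,d,a_0,a_1,M$,
with the following property. Let $k\ge k_0$ and $r\in\rat$. Let $\A=a\Lh$, with a
constant $a\in[a_0,a_1]$, have its spectrum in $[1,\infty)$. If
\[
 \Delta(r)\le k^M\Eak\qquad\text{and}\qquad h^{2\alpha}\le k^M\Eak,
\]
then
\[
 \|\A^{-\alpha}-r(\A)\|_\infty\ge c\,k^{(d+2)/4}\Eak .
\]
\end{theorem}

\begin{proof}
We transfer Proposition~\ref{p:data} to the grid, in the spirit of de Leeuw
\cite{dL}. Let $z$ be the center of the cube and $x_0$ a node nearest to it. Fix a
smooth radial function $\chi$ supported in $|x|<1/2$, with $0\le\chi\le1$ and
$\chi(0)=1$, and let $\hat\chi(\xi)=\int\chi(x)e^{-ix\cdot\xi}dx$. The right-hand
side is the restriction to the nodes of
\[
 f(x)=\chi(x-z)\,g\big((x-z)/\sqrt a\big).
\]
By \eqref{gain}, $\|f\|_\infty\le C$.

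Let $\Gamma=\pi(2\Z+1)^d$. The functions $e^{ix\cdot\eta}$, $\eta\in\Gamma$, form
an orthonormal basis on $[-\frac12,\frac12]^d$. On this cube, for any
$\zeta\in\R^d$,
\[
 \chi(x)e^{ix\cdot\zeta}=\sum_{\eta\in\Gamma}\hat\chi(\eta-\zeta)e^{ix\cdot\eta}.
\]
In particular $\sum_\eta\hat\chi(\eta-\zeta)=1$. Uniformly in $\zeta$, the sum
$\sum_\eta|\hat\chi(\eta-\zeta)|$ is bounded, and its terms with $|\eta-\zeta|>k$
add up to at most $C_Nk^{-N}$. Since $f$ is even in each coordinate of $x-z$,
\[
 f=\sum_{\eta\in\Gamma}\Big(\int\hat\chi(\eta-\xi/\sqrt a)\,d\nu(\xi)\Big)\psi_\eta,
 \qquad\psi_\eta(x)=\prod_{i=1}^d\cos\big(\eta_i(x_i-\tfrac12)\big).
\]
On the grid, $\psi_\eta$ is either zero or an eigenvector of $\A$ with the
eigenvalue
\[
 \lambda_\eta=\frac{4a}{h^2}\sum_{i=1}^d\sin^2\frac{h\eta_i}2 .
\]
Because $\eta_i/\pi$ is odd and $2/h$ is even, every $\lambda_\eta$ is at least
the smallest eigenvalue of $\A$. Hence $|\eps(\lambda_\eta)|\le\Delta$. Put
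$X=(\eps(\A)f)(x_0)-\int m(|\xi|)\,d\nu(\xi)$. Then
\begin{equation}\label{X}
 X=\int\sum_{\eta\in\Gamma}\hat\chi(\eta-\xi/\sqrt a)
 \big[\eps(\lambda_\eta)\psi_\eta(x_0)-m(|\xi|)\big]\,d\nu(\xi).
\end{equation}

Let $\delta=k^{-K/2}$. The pairs $(\xi,\eta)$ with $\xi$ outside the shell
\eqref{shell}, or with $|\eta-\xi/\sqrt a|>k$, contribute at most $C\delta\Delta$
to $|X|$. For the remaining pairs, the assumption on $h$ and the choice of $K$
give
\[
 k/|\xi|\le k^{2-K}\le\delta,\qquad h|\xi|\le Ck^{M/(2\alpha)+1-K}\le C\delta .
\]
Consequently $\psi_\eta(x_0)=1+O(\delta)$ and
$\sqrt{\lambda_\eta-1}=|\xi|(1+O(\delta))$. With $t=|\xi|$, the bracket in
\eqref{X} is then bounded by
$C\delta\Delta+\int_{|s-t|\le C\delta t}|m'(s)|\,ds$. By Proposition~\ref{p:data}
and Fubini's theorem,
\[
 |X|\le C\delta\,U^{d/2}\Big(U\Delta+\int_0^\infty|m'(s)|\,ds\Big).
\]

To bound the last integral, write $r=P_1/P_2$ in lowest terms. The critical points
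of $\eps$ are zeros of $\alpha P_2^2+\lambda^{1+\alpha}(P_1'P_2-P_1P_2')$. This is
a nontrivial combination of at most $4k+1$ distinct real powers of $\lambda$, so
by Rolle's theorem it has at most $4k$ positive zeros. Hence $\eps$ has at most
$4k+1$ intervals of monotonicity, and $\int_0^\infty|m'|\le2(4k+1)\Delta$. Since
$K\ge2M+2$,
\[
 |X|\le CU^{d/2}k^{1+M-K/2}E\le CU^{d/2}E .
\]
By \eqref{gain}, $(\eps(\A)f)(x_0)\ge(cU-C)U^{d/2}E$. As $U\asymp\sqrt k$, the
theorem follows.
\end{proof}

\begin{remark}
Either the positive or the negative part of $f$ produces at least half of the
error at $x_0$. The lower bound is therefore attained, up to a constant, on data
with $0\le f\le1$.
\end{remark}

\subsection{Consequences for BURA and for the best rational method}
The $L^2$ analysis in \cite{HLMMP} balances $\Eak$ against a discretization error
of order $h^{2\alpha}$. Theorems~\ref{t:upper} and \ref{t:lower} both cover this
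choice of $k$.

\begin{corollary}\label{c:bura}
Let $\A=\Lh/\lambda_1(\Lh)$ and fix $C_1>0$. For all sufficiently large $k$ and all
$h$ with $h^{2\alpha}\le C_1\Eak$,
\[
 \|\A^{-\alpha}-\rb(\A)\|_\infty\asymp k^{(d+2)/4}\Eak .
\]
In particular, if $\Eak\asymp h^{2\alpha}$ and $h\to0$, this error has the exact
order $h^{2\alpha}|\log h|^{1+d/2}$.
\end{corollary}

\begin{proof}
We have $8d\le\lambda_1(\Lh)\le\pi^2d$. Apply Theorem~\ref{t:upper}, and
Theorem~\ref{t:lower} with $M=1$. The last statement follows from \eqref{stahl}.
\end{proof}

A method that uses only the information that the spectrum lies in $[1,\infty)$
applies the same rational function to every matrix of the family
\[
 \mathcal F=\big\{t\,\Lh/\lambda_1(\Lh):\ 1\le t\le4,\ \ 1/h=2,3,\dots\big\}.
\]
For such methods no assumption on $\Delta(r)$ is needed.

\begin{corollary}\label{c:minimax}
For all $k\ge1$, with constants depending only on $\alpha$ and $d$,
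\[
 \inf_{r\in\rat}\ \sup_{\A\in\mathcal F}\|\A^{-\alpha}-r(\A)\|_\infty
 \asymp k^{(d+2)/4}e^{-2\pi\sqrt{\alpha k}},
\]
and BURA attains this order. Here the norm is taken to be infinite if $r(\A)$ is
undefined.
\end{corollary}

\begin{proof}
The upper bound is \eqref{main-upper}. The eigenvalues of $\Lh$ are
$4h^{-2}\sum_i\sin^2(\pi p_ih/2)$ with $1\le p_i<1/h$. Increasing one $p_i$ by $1$
multiplies such a number by at most $4$, and the condition number of $\Lh$ tends
to infinity as $h\to0$. So the spectra of the matrices in $\mathcal F$ cover
$[1,\infty)$. The spectral radius is bounded by the maximum norm, and thus the
supremum is at least $\Delta(r)\ge\Eak$. This settles the case $k<k_0$ and the case
$\Delta(r)>k^{(d+2)/4}\Eak$. In the remaining case we apply Theorem~\ref{t:lower}
with $M=(d+2)/4$ on a sufficiently fine mesh.
\end{proof}

\section{Concluding remarks}
The factor $k^{(d+2)/4}$ has two sources. On a typical frequency band the error of
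a nearly best approximation oscillates about $\sqrt k$ times, which amplifies
suitable bounded data by $k^{d/4}$. There are about $\sqrt k$ such bands. The
unfavorable data for different bands are concentrated in different annuli, so
their effects can be added without increasing $\|f\|_\infty$ by more than a
constant.

The additional work is moderate. By Corollary~\ref{c:minimax}, the least degree $k$
that guarantees a maximum norm error $\epsilon$ on $\mathcal F$ satisfies
\[
 2\pi\sqrt{\alpha k}=\log\frac1\epsilon+\frac{d+2}2\log\log\frac1\epsilon+O(1),
 \qquad\epsilon\to0 .
\]
In the Euclidean norm the middle term is absent. In both norms the BURA
coefficients achieve this asymptotic formula.

The lower bounds are worst-case statements for large $k$. They do not conflict with
the tables of \cite{HLMMP}, which report maximum norm errors for two fixed
right-hand sides and small degrees. They also do not cover rational functions that
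are fitted to the individual eigenvalues of one matrix and violate \eqref{near},
or that are chosen depending on $f$.

\end{document}
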